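\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\wt}{\operatorname{wt}_\pi}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{The classification of linear perfect codes in the Mannheim metric for primes $p\equiv 1\pmod 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2$ is prime. Shi, Wang, An and Kim used the sphere packing bound to restrict the parameters of linear perfect codes of radius two over $\mathbb{Z}[i]/(\pi)$ in the Mannheim metric. We treat all radii, all lengths and all such primes. We show that every nonzero linear perfect code of radius $e\geq1$ has $e=1$ and is equivalent to one of Huber's codes. For $2e+1\leq a+b$, the nonexistence part follows from the recent solution of the Golomb--Welch conjecture by Chen, Huang and Luo. Our contribution is the remaining range $2e+1>a+b$, in which the balls wrap around the alphabet and their theorem does not apply. The proof in this range requires the code to be linear.
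\end{abstract}

\end{frontmatter}

\section{Introduction}

Huber~\cite{Huber} introduced codes over residue fields of the Gaussian integers, together with the Mannheim distance, in order to correct errors in two-dimensional signal constellations. His constructions include perfect one Mannheim error-correcting (OMEC) codes of length $(p^r-1)/4$. Mart\'inez et al.~\cite{MBG} described the metric by means of circulant graphs and studied perfect codes in these graphs. G\"uzeltepe and Heden~\cite{GH} constructed further perfect codes of radius one and searched by computer for codes of radius two. Recently, Shi, Wang, An and Kim~\cite{SWAK} computed the volumes of Mannheim balls. For a linear perfect code of radius two, length $n$ and redundancy $r$, they arrived at the condition $p^r=8n^2+4n+1$ with $r\leq2$, and they left open whether a $[10,8,5]$ code over $\mathbb{F}_{29}$ exists.

Perfect Mannheim codes are closely related to perfect Lee codes. Let $\pi=a+bi$ with $0<a<b$ and $p=a^2+b^2$ prime. If $2e+1\leq a+b$, then a perfect code of radius $e$ and length $n$ over $\mathbb{Z}[i]/(\pi)$ lifts to a tiling of $\mathbb{Z}^{2n}$ by Lee balls. Golomb and Welch~\cite{GW} conjectured that there is no such tiling when the radius is at least two and the dimension is at least three; see~\cite{HK} for a survey. Leung and Zhou~\cite{LZ} proved this for lattice tilings of radius two, which already excludes the $[10,8,5]$ code. Zhang and Zhou~\cite{ZZ} found a local obstruction for large radii. Chen, Huang and Luo proved the conjecture in two recent preprints, one for lattices~\cite{CHL1} and one for arbitrary tilings~\cite{CHL2}.

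These results do not cover the range $2e+1>a+b$, where the lifted balls overlap. For a fixed field, this range contains all but finitely many radii. The corresponding range for Lee codes contains the two Golay codes, so exceptional codes cannot be dismissed in advance. For $p=5$ the Mannheim metric is the Hamming metric, and Tiet\"av\"ainen's theorem~\cite{Tie} applies. We know of no earlier result that settles this range for any other prime.

In this paper, we prove that there is no nonzero linear perfect code with $2e+1>a+b$ for any prime $p\equiv1\pmod4$ with $p\geq13$. Together with~\cite{CHL1,Tie}, this gives our main result, Theorem~\ref{thm-main}: for every prime $p\equiv1\pmod 4$, the perfect OMEC codes are, up to equivalence, the only nonzero linear perfect codes of positive radius.

Several of our tools are adapted from the Lee metric. Lemma~\ref{lem-identity} and the counting in Proposition~\ref{prop-A} follow Lemmas~3.2 and~3.3 of~\cite{CHL1}, with new terms for the directions that wrap around. Lemmas~\ref{lem-overlap} and~\ref{lem-random} play the role of the intersection and shadow estimates of that paper. The rank argument of Lemma~\ref{lem-fisher}, and its combination with unimodality, follow~\cite{ZZ}. The wrap-around terms have to be controlled for all fields at once, and we do this through an explicit description of the shortest representatives. Sections~\ref{sec-local}--\ref{sec-large} do not use the nonexistence theorems of~\cite{CHL1,CHL2,LZ,ZZ}, and they need no computer search.

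The paper proceeds as follows. Section~2 fixes notation and reduces the problem to $2e+1>a+b$. Section~\ref{sec-local} derives identities from the codewords of minimum weight. Section~\ref{sec-small} deals with $p=13$ and $p=17$. For $p\geq29$, Section~\ref{sec-length} bounds the length from below and Section~\ref{sec-large} proves nonexistence. Section~7 states the classification, and Section~8 lists what remains open.

\section{Preliminaries}

\subsection{Gaussian integers}

Throughout the paper, $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2$ is prime, and $\mathcal{G}_\pi=\mathbb{Z}[i]/(\pi)\cong\mathbb{F}_p$. Put
\[
H=\{\pm1,\pm i\},\qquad t=(a+b-1)/2,\qquad w=b-1 .
\]
Thus $t=1$ for $p=5$, $t=2$ for $p\in\{13,17\}$, $t=3$ for $p\in\{29,37\}$, and $t\geq4$ otherwise.

By the \emph{norm} of $x+yi$ we always mean $\|x+yi\|=|x|+|y|$. The norm of a vector is the sum of the norms of its entries. The \emph{Mannheim weight} $\wt(\vec x)$ of $\vec x\in\mathbb{Z}[i]^n$ is the least norm of a vector congruent to $\vec x$ modulo $\pi$.

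\begin{lem}\label{lem-F}
Every residue class modulo $\pi$ has exactly one element of least norm. These elements form the set
\[
F=\{0\}\cup\{\epsilon(x+yi)\ :\ \epsilon\in H,\ 1\leq x\leq t,\ 0\leq y\leq t-\min(x,a)\}.
\]
\end{lem}
\begin{proof}
Let $z\neq0$ have least norm in its class. After multiplying by a unit, we may assume that $z=x+yi$ with $x\geq1$ and $y\geq0$. The inequalities $\|z-(a+bi)\|\geq\|z\|$ and $\|z-(b-ai)\|\geq\|z\|$ read
\[
\min(x,a)+\min(y,b)\leq t,\qquad \min(x,b)\leq t .
\]
Since $b>t$, we get $z\in F$. The result follows because $|F|=1+4\sum_{x=1}^t(t+1-\min(x,a))=p$.
\end{proof}

The set $F$ contains all elements of norm at most $t$, and the real and imaginary parts of its elements lie in $[-t,t]$. Its elements $t+yi$, $0\leq y\leq t-a$, have the norms $t,\dots,w$. By \cite[Theorem~6]{MBG}, the number $W_j$ of elements of weight $j$ is $4j$ for $1\leq j\leq t$, is $4(b-j)$ for $t<j\leq w$, and is $0$ for $j>w$.

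\subsection{Directions and spheres}

Fix the length $n$ and put $M=4n$. A \emph{direction} is one of the $M$ vectors of norm $1$ in $\mathbb{Z}[i]^n$. Each $\vec x\in\mathbb{Z}[i]^n$ is uniquely a sum $\sum_{\vec u}x_{\vec u}\vec u$ over the directions, with integers $x_{\vec u}\geq0$ and $x_{\vec u}x_{-\vec u}=0$. Put
\[
\supp(\vec x)=\{\vec u: x_{\vec u}>0\},\qquad \delta(\vec x)=\|\vec x\|-|\supp(\vec x)| .
\]
We write $\vec x\preceq\vec y$ if $x_{\vec u}\leq y_{\vec u}$ for all $\vec u$. This is equivalent to $\|\vec x\|+\|\vec y-\vec x\|=\|\vec y\|$. By Lemma~\ref{lem-F} and the triangle inequality, $\vec x\preceq\vec y\in F^n$ implies $\vec x,\ \vec y-\vec x\in F^n$, and
\begin{equation}\label{eq-geodesic}
\wt(\vec x+\vec y)=\|\vec x\|+\|\vec y\|\ \Longrightarrow\ \vec x+\vec y\in F^n\ \text{ and }\ \vec x,\vec y\preceq\vec x+\vec y .
\end{equation}

Let $S_k=\{\vec x\in F^n:\|\vec x\|=k\}$, $\sigma_k=|S_k|$ and $V_k=\sigma_0+\dots+\sigma_k$. We write $\E_k$ for the average over $S_k$, and $(k)_j=k(k-1)\cdots(k-j+1)$.

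Let $\vec x\in F^n$, and let $\vec u$ be a direction with $x_{-\vec u}=0$. We call $\vec u$ \emph{outward} at $\vec x$ if $\vec x+\vec u\in F^n$, and \emph{blocked} otherwise. Let $U(\vec x)$ be the set of outward directions, and let $h(\vec x)$ be the number of blocked ones. An entry of $\vec x$ is \emph{outer} if its norm is at least $t$, and $\nu(\vec x)$ is the number of outer entries. Blocked directions occur only at outer entries.

\begin{lem}\label{lem-shell}
If $S_k\neq\emptyset$, then
\[
(M-4\E_k\nu)\sigma_k\leq(k+1)\sigma_{k+1}\leq(M+\E_k\delta)\sigma_k,\qquad \sigma_k\E_k\delta\leq(k-1)\sigma_{k-1}.
\]
\end{lem}
\begin{proof}
We have $(k+1)\sigma_{k+1}=\sum_{\vec x\in S_k}\sum_{\vec u\in U(\vec x)}(x_{\vec u}+1)$. The inner sum is at most $M+\delta(\vec x)$, and every entry that is not outer contributes at least $4$ to it. Similarly, $\sum_{\vec x\in S_k}\delta(\vec x)=\sum_{\vec y\in S_{k-1}}\sum_{\vec u\in U(\vec y)}y_{\vec u}\leq(k-1)\sigma_{k-1}$.
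\end{proof}

\subsection{Perfect codes over Gaussian integers}

A code $\C\subseteq\mathcal{G}_\pi^n$ is \emph{$e$-perfect} if every word is within Mannheim distance $e$ of exactly one codeword. If $\C$ is linear of dimension $n-r$, then $V_e=p^r$. The next bound comes from the averaging argument of \cite[Section~4]{SWAK}.

\begin{lem}\label{lem-plotkin}
A nonzero linear $e$-perfect code satisfies $2e+1\leq n(2w+1)/3$. If $p\in\{13,17\}$, then $n\geq e+1$.
\end{lem}
\begin{proof}
Let $\bar w$ be the mean weight of a nonzero element of $\mathcal{G}_\pi$. Averaging over the nonzero multiples of a nonzero codeword gives $2e+1\leq n\bar w$. Since $W_j/j$ is nonincreasing, $\bar w\leq\sum_{j\leq w}j^2/\sum_{j\leq w}j=(2w+1)/3$. For $p=13$ and $p=17$ we have $\bar w=5/3$ and $\bar w=2$, respectively.
\end{proof}

We quote two known results.

\begin{thm}[{\cite{Tie}}]\label{thm-Tie}
A perfect code in the Hamming metric over $\mathbb{F}_5$ with more than one codeword has radius at most $1$.
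\end{thm}

\begin{thm}[{\cite[Theorem~1.1]{CHL1}; for $e=2$, \cite{LZ}}]\label{thm-CHL}
For $N\geq3$ and $e\geq2$, there is no lattice tiling of $\mathbb{Z}^N$ by translates of the Lee ball $\{\vec x:\sum|x_j|\leq e\}$.
\end{thm}

\begin{coro}\label{coro-known}
There is no nonzero linear $e$-perfect code with $e\geq2$ if $p=5$ or $e\leq t$.
\end{coro}
\begin{proof}
For $p=5$ the Mannheim and Hamming metrics coincide. If $e\leq t$, then the Lee ball of radius $e$ in $\mathbb{Z}[i]^n=\mathbb{Z}^{2n}$ is contained in $F^n$, so it maps bijectively onto the Mannheim ball. The preimage of the code then gives a lattice tiling. Here $n\geq2$, since the code is a nonzero proper subspace.
\end{proof}

\section{Codewords of Minimum Weight}\label{sec-local}

In Sections~\ref{sec-local}--\ref{sec-large}, $\C$ is a nonzero linear $e$-perfect code with $2\leq t<e$. For $\vec x,\vec y\in\mathbb{Z}[i]^n$, we write $\vec x\equiv\vec y$ if $\vec x-\vec y$ reduces to a codeword. We will often use the following form of the minimum distance:
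\begin{equation}\label{eq-short}
\text{if $\vec x\equiv\vec 0$ and $\wt(\vec x)\leq2e$, then $\vec x$ vanishes modulo $\pi$.}
\end{equation}

Let $\mathcal{M}=\{\vec v\in S_{2e+1}:\vec v\equiv\vec0\}$. A vector $\vec y\in S_{e+1}$ is within distance $e$ of exactly one codeword, and this codeword has weight $2e+1$. By \eqref{eq-geodesic}, there is exactly one $\vec v\in\mathcal{M}$ with $\vec y\preceq\vec v$. We say that $\vec y$ \emph{determines} $\vec v$.

Let $\vec x\in S_e$, and let $Y(\vec x)$ be the number of $\vec v\in\mathcal{M}$ with $\vec x\preceq\vec v$. For $\vec u\in U(\vec x)$, put $g_{\vec u}(\vec x)=(\vec v-\vec x)_{\vec u}-1$, where $\vec v$ is determined by $\vec x+\vec u$. For other directions, put $g_{\vec u}(\vec x)=0$. Then $0\leq g_{\vec u}(\vec x)\leq t-1$. We say that $\vec u$ is \emph{marked} at $\vec x$ if $g_{\vec u}(\vec x)>0$. Define
\[
G(\vec x)=\sum_{\vec u}g_{\vec u}(\vec x),\qquad \eta(\vec x)=\sum_{\vec u}g_{\vec u}(\vec x)\vec u,\qquad \psi(\vec x)=\vec x-\sum_{\vec u\in U(\vec x)}\vec u .
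\]
The last definition makes sense for all $\vec x\in F^n$. Since the sum of all directions is zero,
\begin{equation}\label{eq-psi}
\psi(\vec x)=\sum_{\vec u\in\supp(\vec x)}(x_{\vec u}-1)\vec u+\sum_{\vec u\text{ blocked at }\vec x}\vec u .
\end{equation}
Finally, write
\[
M=(e+1)q+c\quad(0\leq c\leq e),\qquad \rho=e-c,\qquad \mu=\E_e\delta,
\]
and call $\ell(\vec x)=Y(\vec x)-q$ the \emph{level} of $\vec x$.

\begin{lem}\label{lem-identity}
For every $\vec x\in S_e$,
\begin{align}
G(\vec x)+\delta(\vec x)-h(\vec x)&=\rho+(e+1)\ell(\vec x),\label{eq-count}\\
(q+1+\ell(\vec x))\,\vec x&\equiv\psi(\vec x)-\eta(\vec x).\label{eq-scalar}
\end{align}
Moreover, $\E_e\ell\leq(c+\mu)/(e+1)$.
\end{lem}
\begin{proof}
The $Y(\vec x)$ vectors $\vec v-\vec x$ with $\vec x\preceq\vec v\in\mathcal{M}$ have norm $e+1$, and their supports partition $U(\vec x)$. Adding their norms gives $(e+1)Y(\vec x)=|U(\vec x)|+G(\vec x)$. This is \eqref{eq-count}, because $|U(\vec x)|=M-e+\delta(\vec x)-h(\vec x)$. Adding the vectors themselves and using linearity gives $-Y(\vec x)\vec x\equiv\sum_{\vec u\in U(\vec x)}\vec u+\eta(\vec x)$, which is \eqref{eq-scalar}.

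The map $(\vec x,\vec v)\mapsto\vec v-\vec x$ is a bijection from the set of all such pairs onto $S_{e+1}$. Hence $\E_eY=\sigma_{e+1}/\sigma_e\leq(M+\mu)/(e+1)$ by Lemma~\ref{lem-shell}.
\end{proof}

\section{Perfect Codes when $p=13$ or $p=17$}\label{sec-small}

Here $t=2$. Table~\ref{tab-small} is read off from Lemma~\ref{lem-F}. A direction $u$ can be marked at an entry $z$ only if $z+2u$ has weight $\|z\|+2$.

\begin{table}[htbp]
\caption{Entries over $\mathbb{F}_{13}$ and $\mathbb{F}_{17}$}\label{tab-small}
\centering
\begin{tabular}{l|cc|ccc}
\toprule
 & \multicolumn{2}{c|}{$p=13$} & \multicolumn{3}{c}{$p=17$}\\
entry & $1$ & $1+i$ & $1$ & $1+i$ & $2+i$\\ \midrule
outward directions & $1,\pm i$ & none & $1,\pm i$ & $1$ & none\\
possible marks & none & none & $-i$ & none & none\\
entry of $\psi$ & $0$ & $1+i$ & $0$ & $i$ & $2+i$\\
contribution to $h-\delta$ & $0$ & $2$ & $0$ & $1$ & $1$\\
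\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm-small}
For $p\in\{13,17\}$, there is no nonzero linear $e$-perfect code with $e\geq3$.
\end{thm}
\begin{proof}
Put $\tau=2$ if $p=13$, and $\tau=1$ if $p=17$. Let $\vec y\in S_{e-1}$ have $k$ entries from $\{1+i,2+i\}\cap F$, which we call heavy, and let its other entries be $0$ or $1$. Let $s$ be the number of entries equal to $1$ if $p=17$, and let $s=0$ if $p=13$. Let $X$ be the set of directions in the zero coordinates of $\vec y$.

Let $\gamma\in\{0,\dots,e\}$ be the residue of $\rho+\tau k$ modulo $e+1$. By \eqref{eq-count}, $G(\vec y+\vec u)$ has residue $\gamma$ for all $\vec u\in X$. Let $X_0=\{\vec u\in X:G(\vec y+\vec u)=\gamma\}$. If $\vec u'$ is marked at $\vec y+\vec u$, then $\vec y+2\vec u'\in S_{e+1}$ determines some $\vec v$, and $\vec u\in\supp(\vec v-\vec y-2\vec u')$. There are at most $|X|+s$ choices of $\vec u'$, and at most $e$ choices of $\vec u$ for each. So $\sum_{\vec u\in X}G(\vec y+\vec u)\leq e(|X|+s)$, and therefore
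\begin{equation}\label{eq-X0}
(e+1)|X_0|\geq(\gamma+1)|X|-es .
\end{equation}
By \eqref{eq-count}, $\lambda=q+1+\ell(\vec y+\vec u)$ is constant on $X_0$. We regard it as an element of $\mathcal{G}_\pi$.

Our \emph{first choice} of $\vec y$ has $k=\lfloor(e-1)/2\rfloor\geq1$ heavy entries. If $e$ is odd, they all equal $1+i$. If $e$ is even, we add one entry $1$ when $p=13$, and we take one heavy entry to be $2+i$ when $p=17$. Then $s=0$, and $|X|\geq4(n-e/2)\geq2e+4$ by Lemma~\ref{lem-plotkin}. In particular, $X_0\neq\emptyset$.

\emph{Step 1: for the first choice, $\lambda\neq0$, and $\lambda\neq i$ if $p=17$.}
Take $\vec x=\vec y+\vec u$ with $\vec u\in X_0$. By \eqref{eq-scalar}, $\lambda\vec x-\psi(\vec x)+\eta(\vec x)\equiv\vec0$. The vector $\eta(\vec x)$ has norm at most $e$ and vanishes at the heavy entries. If $\lambda=0$, then $\lambda\vec x-\psi(\vec x)$ has weight at most $e$ and is nonzero at the heavy entries. The same holds if $p=17$ and $\lambda=i$, because $i(1+i)-i$ and $(i-1)(2+i)$ both have weight $1$. Either case contradicts \eqref{eq-short}.

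Now let $\vec y$ be any vector as above for which $\lambda$ satisfies the conclusion of Step~1. Call $\vec u\in X_0$ \emph{special} if a direction in the coordinate of $\vec u$ is marked at $\vec y+\vec u$. This requires $p=17$. Put $\phi(\vec u)=(\lambda-i)\vec u$ if $\vec u$ is special, and $\phi(\vec u)=\lambda\vec u$ otherwise. Let $\eta'(\vec u)$ be $\eta(\vec y+\vec u)$ with the coordinate of $\vec u$ set to zero. Since $\psi(\vec y+\vec u)=\psi(\vec y)$, equation \eqref{eq-scalar} gives
\begin{equation}\label{eq-coset}
\phi(\vec u)+\eta'(\vec u)\equiv\psi(\vec y)-\lambda\vec y\qquad(\vec u\in X_0).
\end{equation}
Here $\phi(\vec u)\neq\vec0$. The norm of $\eta'(\vec u)$ is at most $\gamma$, and at most $\gamma-1$ if $\vec u$ is special.

\emph{Step 2: if $\gamma\leq e-1$, then each coordinate contains at most two elements of $X_0$.}
Suppose that some coordinate contains three. If one of them is special, then its left side in \eqref{eq-coset} differs from each of the other two by a word of weight at most $3+2\gamma-1\leq2e$. So $\phi$ takes the same value on all three. This is impossible, because two of them are both special or both not special.

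Suppose that none is special. The differences of three units include an element of $2H$ and an element of $(1+i)H$. These are different cosets of $H$ in $\mathcal{G}_\pi^*$, and at most one coset has weight greater than $2$. So $1\leq\wt(\lambda(\vec u-\vec u'))\leq2$ for two of the directions. Then \eqref{eq-coset} gives a nonzero codeword of weight at most $2+2\gamma\leq2e$, a contradiction.

\emph{Step 3: conclusion.} We distinguish three cases for the first choice of $\vec y$.

Suppose that $\gamma\leq e-w$. This always holds for $e=3$, since then $\rho=3$ and $\gamma=\tau-1$. The left sides of \eqref{eq-coset} have weight at most $e$, so they are all the same word. This word has at most $\gamma+1$ nonzero entries, and it is nonzero in the coordinate of each $\vec u\in X_0$. Step~2 gives $|X_0|\leq2(\gamma+1)$. This contradicts \eqref{eq-X0}, since $|X|>2(e+1)$.

Suppose that $e\geq4$ and $\gamma\in\{e-2,e-1\}$. Then \eqref{eq-X0} gives
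\begin{equation}\label{eq-half}
|X_0|\geq\frac{e-1}{e+1}|X|>\frac12|X|,
\end{equation}
which contradicts Step~2.

Finally, suppose that $e\geq4$ and $\gamma=e$. Replace a heavy entry of least norm by two or three entries equal to $1$, keeping the total norm. The new vector has $\gamma=e-\tau$ and the same $\lambda$. If $p=13$, then \eqref{eq-half} follows as before. If $p=17$, it suffices to check that $es\leq|X|$. For $e\geq5$ we have $s=2$ and $|X|\geq2e$. For $e=4$ we have $s=3$ and $\rho=3$, so $5$ divides $4n-1$. As $n\geq5$, this gives $n\geq9$ and $|X|\geq24$. Thus \eqref{eq-half} holds and again contradicts Step~2.
\end{proof}

\section{Bounds on the Length when $p\geq29$}\label{sec-length}

In this section and the next, we assume that $3\leq t<e$.

\subsection{A rank bound}

Fix $\vec y\in S_{e-1}$. The \emph{blocks} at $\vec y$ are the sets $\supp(\vec v-\vec y)\subseteq U(\vec y)$, indexed by the $\vec v\in\mathcal{M}$ with $\vec y\preceq\vec v$. Two distinct directions $\vec u,\vec u'\in U(\vec y)$ lie in exactly one common block if $\vec y+\vec u+\vec u'\in S_{e+1}$. Otherwise they lie in none, and we say that they \emph{conflict}.

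We partition $U(\vec y)$ into \emph{cells}. A zero entry of $\vec y$ gives two cells of the form $\{\vec u,-\vec u\}$. The outward directions at a nonzero entry form one cell, of size at most $3$. Directions in different cells do not conflict.

\begin{lem}\label{lem-fisher}
If $\vec y\in S_{e-1}$ has at least two zero entries, then there are at least $|U(\vec y)|$ blocks at $\vec y$.
\end{lem}
\begin{proof}
Let $Y_{\vec u}$ be the number of blocks containing $\vec u$. There is a cell $\{\vec u',-\vec u'\}$ not containing $\vec u$, so $Y_{\vec u}\geq2$. Suppose that $\vec u$ and $\vec u'$ conflict. Each direction outside their cell is the unique common element of a block through $\vec u$ and a block through $\vec u'$. Hence $Y_{\vec u}Y_{\vec u'}$ is at least the number of directions outside the cell. This number is at least $6$, and it is at least $8$ if the cell has three elements.

The Gram matrix of the incidence vectors of the directions is $J+\Delta$. Here $J$ is the all-one matrix, $\Delta=\operatorname{diag}(Y_{\vec u}-1)-P$, and $P$ is the adjacency matrix of the conflict graph. We examine $\Delta$ on each component of this graph. On an edge we have $(Y_{\vec u}-1)(Y_{\vec u'}-1)\geq2$, and this product is at least $3$ in a component with three vertices. So $\Delta$ is positive definite on isolated vertices, isolated edges and paths with three vertices.

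On a triangle, $\Delta=\operatorname{diag}(Y_{\vec u})-J$, and the bounds above give $\sum 1/Y_{\vec u}\leq1$. By the Cauchy--Schwarz inequality, $\Delta$ is positive semidefinite there. It is singular only if the three numbers are $2,4,4$ or $3,3,3$. In that case there are at most $9$ directions outside the triangle, so there is no second triangle. The kernel of $\Delta$ is then spanned by the vector with entries $1/Y_{\vec u}$ on the triangle, and $J$ does not annihilate this vector. Thus $J+\Delta$ is positive definite, and the incidence vectors are linearly independent.
\end{proof}

\begin{prop}\label{prop-length}
We have $M\geq\max(5e,e^2-1)$, and hence $q\geq e-1$. Moreover,
\begin{equation}\label{eq-fisher}
e(e+1)\leq M+\frac{(e+2)e(e-1)}{M-4\E_{e-1}\nu}.
\end{equation}
\end{prop}
\begin{proof}
We have $n\geq2$. If $n=2$, then $V_e=p$, whereas the words with at most one nonzero entry already give $V_e\geq(2t+1)^2>p$. So $n\geq3$, and Lemma~\ref{lem-plotkin} gives $e\leq(n-2)w$. Hence there is $\vec x\in S_e$ whose first entry has real part $t$ and whose last two entries are zero. Put $\vec u_0=(1,0,\dots,0)$, $\vec y=\vec x-\vec u_0$, $N=|U(\vec y)|$ and $K=e+2\geq6$. Then $\vec u_0\in U(\vec y)$ and $\vec y+2\vec u_0\notin F^n$.

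Call a block at $\vec y$ \emph{short} if it has fewer than $K$ elements. Its codeword is then determined by $\vec y+2\vec u$ for some $\vec u\in U(\vec y)\setminus\{\vec u_0\}$. So there are at most $N-1$ short blocks. By Lemma~\ref{lem-fisher}, some block $L$ has $K$ elements. Put $m=N-K$. The two zero entries give $m\geq4$.

We count the other blocks that meet $L$, in the manner of~\cite{SK}. Let such a block $B$ have $j_B$ elements outside $L$. By looking at each cell, we see that at most $2N/3$ conflicting pairs have exactly one element in $L$. Hence
\[
\sum_Bj_B\geq Km-\tfrac23N,\qquad \sum_Bj_B(j_B-1)\leq m(m-1).
\]
Every integer $j$ satisfies $j\leq\frac32+\frac14j(j-1)$, and the term $\frac32$ can be omitted for $j=K-1\geq5$. Thus $Km-\frac23N\leq\frac32(N-1)+\frac14m(m-1)$, that is,
\[
f(m):=Km-\tfrac{13}6(K+m)+\tfrac32-\tfrac14m(m-1)\leq0 .
\]
The function $f$ is concave, with $f(4)=(11K-61)/6>0$ and $f(4K-12)=(13K-69)/6>0$. So $m\geq4K-11$, and $M\geq N+1\geq5e$.

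Now $n\geq e+1$, so Lemma~\ref{lem-fisher} applies to every $\vec y\in S_{e-1}$. The number of $\vec y\in S_k$ below $\vec v\in\mathcal{M}$ is the coefficient of $T^k$ in $\prod_{\vec u}(1+T+\dots+T^{v_{\vec u}})$. This polynomial of degree $2e+1$ is symmetric and unimodal, so the coefficient for $k=e-1$ is at most that for $k=e+1$. Therefore
\[
(e-\mu)\sigma_e=\sum_{\vec y\in S_{e-1}}|U(\vec y)|\leq\sum_{\vec v\in\mathcal{M}}|\{\vec y\in S_{e-1}:\vec y\preceq\vec v\}|\leq\sigma_{e+1}\leq\frac{M+\mu}{e+1}\sigma_e .
\]
Lemma~\ref{lem-shell} gives $\mu\leq e(e-1)/(M-4\E_{e-1}\nu)$, and \eqref{eq-fisher} follows.

It remains to prove $M\geq e^2-1$ for $e\geq6$. Insert $\E_{e-1}\nu\leq(e-1)/3$ in \eqref{eq-fisher}. The right side becomes a convex function of $M$. It is less than $e(e+1)$ at $M=5e$ because $8e^2-43e-10>0$, and at $M=e^2-4$ because $5e^2-18e-32>0$. So $M>e^2-4$. Since $4\mid M$, we get $M\geq e^2-1$.
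\end{proof}

\subsection{Volumes and outer entries}

Put $s=\min(t,4)$ and
\[
\Theta=\frac{sM(e)_s}{(M-1)^s}.
\]

\begin{lem}\label{lem-ratio}
We have $\Theta\leq3/e$. For $1\leq k\leq e$ and $j\geq1$,
\[
\sigma_{k-1}\leq\frac{k\,\sigma_k}{M-1},\qquad \E_k\binom{\nu}{j}\leq\frac{\Theta^j}{j!}.
\]
Consequently,
\begin{equation}\label{eq-volumes}
\mu\leq\frac{e(e-1)}{M-1}<1,\qquad V_{e-1}\leq\frac{e\,\sigma_e}{M-e},\qquad V_{e-2}\leq\frac{\sigma_e}{M-1}.
\end{equation}
\end{lem}
\begin{proof}
Let $s'\in\{3,s\}$. Every outer entry lies above one of the $4s'$ elements of norm $s'$. Subtracting such elements from $j$ outer entries gives
\begin{equation}\label{eq-outer}
\sum_{\vec x\in S_k}\binom{\nu(\vec x)}{j}\leq\binom nj(4s')^j\sigma_{k-s'j}.
\end{equation}
The inequality of arithmetic and geometric means gives $e^2(e^2-1)(e^2-3e+2)\leq(e^2-2)^3$. Since $M\geq e^2-1$, it follows that $3M(e)_3/(M-1)^3\leq3/e$. This proves $\Theta\leq3/e$ for $s=3$. For $s=4$ it gives
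\begin{equation}\label{eq-theta4}
\Theta\leq\frac{4(e-3)}{e(M-1)}<\frac3e .
\end{equation}

We prove the bound on $\sigma_{k-1}$ by induction. Suppose that it holds for all indices up to $k$, where $0\leq k\leq e-1$. Then \eqref{eq-outer} with $s'=3$ gives
\[
\E_k\nu\leq\frac{3M(e-1)_3}{(M-1)^3}\leq\frac{3(e-3)}{e^2}\leq\frac14,
\]
and Lemma~\ref{lem-shell} gives the bound for $k+1$. The bound on $\E_k\binom\nu j$ now follows from \eqref{eq-outer} with $s'=s$, and the bound on $\mu$ from Lemma~\ref{lem-shell}. Summing a geometric series gives $V_{k-1}\leq k\sigma_k/(M-k)$. This yields the other two bounds, since $M-e+1\geq e(e-1)$.
\end{proof}

\begin{lem}\label{lem-29}
If $t=3$, then $q\geq12$.
\end{lem}
\begin{proof}
Suppose that $q\leq11$. Then $4\leq e\leq12$ and $M\leq12e+8$. By Lemma~\ref{lem-ratio}, $V_e\geq\sum_{k\leq e}(M-1)^k/k!\geq M^e/e!$. On the other hand, $V_e\leq D_e$, where $D_k$ is the size of the Lee ball of radius $k$ in $\mathbb{Z}^{2n}$. The generating function $(1+T)^{2n}/(1-T)^{2n+1}$ gives $kD_k=(M+1)D_{k-1}+(k-1)D_{k-2}$. For $k\leq e$, the last term is at most $(k-1)^2D_{k-1}/(M+1)\leq D_{k-1}$. So $D_e\leq(M+2)^e/e!$. Since $V_e=p^r$, the number $R=(e!\,p^r)^{1/e}$ satisfies
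\[
\max(5e,e^2-1)\leq4n\leq R\leq4n+2\leq12e+10 .
\]
Table~\ref{tab-29} lists every $r$ for which $R$ lies between the two outer bounds, together with the value of $n$ if there is one.

\begin{table}[htbp]
\caption{Possible parameters with $q\leq11$ over $\mathbb{F}_{29}$ and $\mathbb{F}_{37}$}\label{tab-29}
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cc|ccccccccc}
\toprule
$p$ & $e$ & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\ \midrule
 & $r$ & 3 & 4 & 5 & 6 & 7 & 8 & -- & -- & 12\\
29 & $R$ & 27.7 & 38.5 & 49.5 & 60.6 & 71.7 & 82.7 & -- & -- & 153.4\\
 & $n$ & -- & -- & 12 & 15 & -- & -- & -- & -- & 38\\ \midrule
 & $r$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11\\
37 & $R$ & 33.2 & 46.8 & 60.7 & 74.7 & 88.7 & 102.7 & 116.8 & 130.8 & 144.8\\
 & $n$ & 8 & -- & 15 & -- & 22 & -- & 29 & -- & 36\\
\bottomrule
\end{tabular}
\end{table}

The group $H^n$ acts on $\mathcal{G}_\pi^n$ and preserves the weight. A word with $d$ nonzero entries has an orbit of size $4^d$, and a word of weight greater than $e$ has $d\geq\lfloor e/w\rfloor+1$. So $4^{\lfloor e/w\rfloor+1}$ divides $p^n-p^r$. Both primes are congruent to $5$ modulo $8$, so $4^{\lfloor e/w\rfloor}$ divides $n-r$. Here $w=4$ for $p=29$ and $w=5$ for $p=37$. This excludes every case in the table except $(p,e,n,r)=(37,4,8,3)$. In that case the ball has $8\cdot32$ words with exactly one nonzero entry, so $16$ divides $V_4-1$. But $16$ does not divide $37^3-1$.
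\end{proof}

\begin{coro}\label{coro-theta}
We have $\Theta\leq1/5$. If $e\leq8$, then $\Theta\leq1/10$. If $t\geq4$, then $\Theta\leq1/25$.
\end{coro}
\begin{proof}
The quantity $\Theta$ decreases as $M$ grows. Let $t\geq4$. For $e\geq8$, use \eqref{eq-theta4}, noting that $M\geq64$ when $e=8$. For $e=5,6,7$ we have $M\geq28,36,48$, respectively, and $\Theta<0.035$. Let $t=3$. For $e\geq15$, use $\Theta\leq3/e$. For $e\leq14$, evaluate $\Theta$ at $M=\max(12e+12,e^2-1)$. The largest value occurs at $e=13$ and is below $0.186$. The largest value with $e\leq8$ occurs at $e=8$ and is below $0.089$.
\end{proof}

\section{Perfect Codes when $p\geq29$}\label{sec-large}

We keep the assumption $3\leq t<e$. In this section, $\lambda$ is the class of $q+1$ in $\mathcal{G}_\pi$. Let
\[
\mathcal{L}_j=\{\vec x\in S_e:\ell(\vec x)=0,\ \nu(\vec x)\leq j\}.
\]

\begin{lem}\label{lem-level}
For $0\leq j\leq c$,
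\[
\frac{|\mathcal{L}_j|}{\sigma_e}\geq\frac{\rho+1-\mu}{e+1}-\frac{\Theta^{j+1}}{(j+1)!}-\beta ,
\]
where $\beta=0$ if $t\geq4$, and $\beta=\min\bigl(\Theta/3,\ \Theta^{c+1}/(c+1)!\bigr)$ if $t=3$.
\end{lem}
\begin{proof}
Consider the contribution of an outer entry $z$ to $h-\delta$. If $z\in tH$, then it contributes $t-1$ to $\delta$ and at most $3$ to $h$. Otherwise it contributes $\|z\|-2$ to $\delta$ and at most $2$ to $h$. For $t=3$ we have $3+i\in F$, so an entry in $3H$ has at most two blocked directions and an entry in $(2+i)H$ has at most one. Hence the contribution is at most $1$, and it is positive only if $t=3$ and $z\in(1+2i)H$.

By \eqref{eq-count}, we have $\ell\geq-1$. Equality requires $t=3$ and at least $c+1$ entries in $(1+2i)H$. At most $M\sigma_{e-3}\leq\Theta\sigma_e/3$ vectors of $S_e$ have such an entry. With Lemma~\ref{lem-ratio}, this shows that the proportion of vectors of level $-1$ is at most $\beta$. Since these vectors have $\nu>j$, the indicator of $\mathcal{L}_j$ is at least $1-\ell-\mathbf{1}_{\nu>j}-\mathbf{1}_{\ell=-1}$. Now take the average and use Lemmas~\ref{lem-identity} and~\ref{lem-ratio}.
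\end{proof}

\subsection{The case $\lambda\neq0$, $c\neq0$}

\begin{prop}\label{prop-A}
If $\lambda\neq0$, then $c=0$.
\end{prop}
\begin{proof}
At one entry, the number of blocked directions plus the norm of their sum is at most $4$. So \eqref{eq-psi} and \eqref{eq-count} give $\|\psi(\vec x)-\eta(\vec x)\|\leq\rho+4j$ for $\vec x\in\mathcal{L}_j$. The words $\lambda\vec x$ with $\vec x\in S_e$ lie in distinct cosets of $\C$. Hence \eqref{eq-scalar} gives $|\mathcal{L}_j|\leq V_{\rho+4j}$, and
\begin{equation}\label{eq-A}
\frac{\rho+1-\mu}{e+1}\leq\frac{V_{e-c+4j}}{\sigma_e}+\frac{\Theta^{j+1}}{(j+1)!}+\frac{\Theta^{c+1}}{(c+1)!}\qquad(0\leq j\leq c).
\end{equation}
We show that this fails for every $c\geq1$, using \eqref{eq-volumes} and Corollary~\ref{coro-theta}. Note that $M\geq60$ if $t=3$, and $M\geq28$ if $t\geq4$. Also, $\rho=0$ means that $e+1$ divides $M+1$, so $e$ is even in that case.

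\begin{enumerate}
\item[(1)] Let $c=1$, and take $j=0$. The left side exceeds $3/5$. The right side is at most $\frac14+\frac15+\frac1{50}$.

\item[(2)] Let $2\leq c\leq5$, and take $j=0$. The right side is at most $1/(M-1)+\Theta+\Theta^3/6$. This is below $0.22$, and it is below $0.12$ if $e\leq8$. If $\rho\geq2$, the left side exceeds $1/4$. If $\rho=1$, then $e\leq6$ and the left side exceeds $1/7$. If $\rho=0$, then $e=4$, $t=3$ and $\mu\leq12/59$, so the left side again exceeds $1/7$.

\item[(3)] Let $c\geq6$ and $\rho\geq1$, and take $j=1$. Then $e\geq7$, and the left side exceeds $1/(e+1)$. The right side is at most
\[
\frac1{e^2-2}+\Theta^2\leq\frac{3}{20e}+\frac{3}{5e}<\frac1{e+1}.
\]

\item[(4)] Let $c\geq6$ and $\rho=0$. Then $M=(e+1)q+e$, and $q=e-1$ would make $M$ odd. So $M\geq e^2+2e$, and
\[
\frac{1-\mu}{e+1}-\frac{V_{e-2}}{\sigma_e}\geq\frac{2(e-1)}{(e+1)(e^2+2e-1)}>\frac1{e^2}.
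\]
For $e\in\{6,8\}$, take $j=1$. The last two terms of \eqref{eq-A} then add up to at most $\Theta^2\leq1/100<1/e^2$. For $e\geq10$, take $j=2$. They then add up to at most $\Theta^3/3\leq3/(5e^2)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The case $\lambda\notin\{0,1/2\}$, $c=0$}

Here the preceding count gives no contradiction, because multiplication by $\lambda$ may permute the cosets of weight $e$. We use instead that two translates of $S_{e-1}$ have a small intersection modulo $\C$. Put $\chi=\Theta^2$ if $t=3$, and $\chi=\Theta+\Theta^2$ if $t\geq4$.

\begin{lem}\label{lem-overlap}
If $\vec d\not\equiv\vec0$, then there are at most $2\sigma_{e-2}+\chi\sigma_{e-1}$ pairs $(\vec z,\vec z')\in S_{e-1}\times S_{e-1}$ with $\vec z'-\vec z\equiv\vec d$.
\end{lem}
\begin{proof}
Write $x^+=\max(x,0)$. For such a pair, put $j=\frac12\|\vec z-\vec z'\|=\sum_{\vec u}(z_{\vec u}-z'_{\vec u})^+\geq1$. For each $\vec u\in\supp(\vec z)$, let the pair send the charge $(z_{\vec u}-z'_{\vec u})^+/j$ to $\vec z-\vec u\in S_{e-2}$. Each pair sends a total charge of $1$.

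Fix $\vec y\in S_{e-2}$. Let $\vec y'\in F^n$ be the unique vector of norm at most $e$ with $\vec y'\equiv\vec y+\vec d$. If $\vec y$ receives charge through $\vec u$, then $\vec z=\vec y+\vec u$, and $\vec z'$ equals $\vec y'+\vec u$ modulo $\pi$ by \eqref{eq-short}. So $\vec u$ determines the pair, and there are three cases.

If $\|\vec y'\|=e-2$, then $\vec z'=\vec y'+\vec u$ by \eqref{eq-geodesic}. So $j=\frac12\|\vec y-\vec y'\|$, and the charge is $(y_{\vec u}-y'_{\vec u})^+/j$. The total received by $\vec y$ is at most $1$.

If $\|\vec y'\|=e$, then $\vec y'=\vec z'-\vec u$ and $y'_{-\vec u}>0$ by \eqref{eq-geodesic}. Again $j=\frac12\|\vec y-\vec y'\|$. The charge is $(y_{\vec u}+1)/j$, and $y'_{\vec u}=y_{-\vec u}=0$. Since $\sum_{\vec u}(y_{\vec u}-y'_{\vec u})^+=j-1$ and $\sum_{\vec u}(y'_{\vec u}-y_{\vec u})^+=j+1$, the total is at most $2$.

If $\|\vec y'\|=e-1$, then $\vec u$ is blocked at $\vec y'$, so the total is at most $h(\vec y')$.

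The map $\vec y\mapsto\vec y'$ is injective. Hence the number of pairs is at most $2\sigma_{e-2}+\sigma_{e-1}\E_{e-1}(h-2)^+$. If $t=3$, then $h\leq2\nu$ and $(h-2)^+\leq2\binom\nu2$. In general, $h\leq3\nu$ and $(h-2)^+\leq\nu+2\binom\nu2$. Lemma~\ref{lem-ratio} finishes the proof.
\end{proof}

\begin{prop}\label{prop-B}
If $\lambda\neq0$ and $c=0$, then $2\lambda=1$.
\end{prop}
\begin{proof}
Suppose that $2\lambda\neq1$. Let $Z=S_0\cup\dots\cup S_{e-1}$. For $\vec z\in Z$, let $d(\vec z)$ be the number of directions $\vec u$ for which the coset of $\lambda\vec z+(2\lambda-1)\vec u$ contains an element of $S_{e-1}$. Applying Lemma~\ref{lem-overlap} to $\vec d=(2\lambda-1)(\vec u'-\vec u)$ for all $\vec u\neq\vec u'$ gives
\begin{equation}\label{eq-upper}
\sum_{\vec z\in Z}d(\vec z)(d(\vec z)-1)\leq M(M-1)(2\sigma_{e-2}+\chi\sigma_{e-1})\leq e\,(2e-1+M\chi)\,\sigma_e .
\end{equation}

Let $\vec x\in\mathcal{L}_0$ and $\vec\xi=\psi(\vec x)-\eta(\vec x)$, so that $\lambda\vec x\equiv\vec\xi$. By \eqref{eq-psi} and \eqref{eq-count}, $\vec\xi$ is a sum of $e$ directions $\vec u$, and for each of them either $x_{\vec u}\geq2$ or $-\vec u$ is marked at $\vec x$. In both cases $\vec x-2\vec u\equiv\vec z$ for some $\vec z\in Z$, and then
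\[
\lambda\vec z+(2\lambda-1)\vec u\equiv\vec\xi-\vec u .
\]
The vectors $\vec\xi$ lie in distinct cosets, so at least $|\mathcal{L}_0|-V_{e-1}$ of them lie in $S_e$. Each such $\vec\xi$ gives $e-\delta(\vec\xi)$ pairs $(\vec z,\vec u)$ with $\vec\xi-\vec u\in S_{e-1}$, and all these pairs are distinct. By Lemma~\ref{lem-level} and \eqref{eq-volumes},
\[
\sum_{\vec z\in Z}d(\vec z)\geq e(|\mathcal{L}_0|-V_{e-1})-\mu\sigma_e\geq e\omega\sigma_e,\qquad
\omega=1-\frac{\mu}{e+1}-\frac\mu e-\frac e{M-e}-\Theta-\beta .
\]
In each case below, $1/(M-e)<\omega\leq1$. Since $|Z|\leq e\sigma_e/(M-e)$, the Cauchy--Schwarz inequality then bounds the left side of \eqref{eq-upper} from below by $e\omega\sigma_e((M-e)\omega-1)$. Hence
\begin{equation}\label{eq-B}
(M-e)\omega^2\leq2e+M\chi .
\end{equation}
As $M=(e+1)q$, this implies $(q-1)\omega^2\leq2+q\chi$. Also, $e\leq2q$ and \eqref{eq-volumes} give $\mu/e\leq1/(q+1)$. Therefore
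\[
\omega\geq1-\frac2{q+1}-\frac1{q-1}-\Theta-\beta .
\]

If $t=3$, then $q\geq12$, $\Theta+\beta\leq4/15$ and $\chi\leq0.04$. So $\omega>0.488$, and $0.238(q-1)\leq2+0.04q$, which is false. If $t\geq4$ and $q\geq8$, then $\omega>0.594$ and $\chi<0.042$. So $0.352(q-1)\leq2+0.042q$, which is also false.

If $t\geq4$ and $q\leq7$, then Proposition~\ref{prop-length} and $4\mid M$ leave only $(e,M)=(5,36)$, $(7,56)$ and $(7,48)$. In the first case $\chi<0.012$ and $\omega>0.61$. In the second, $\chi<0.022$ and $\omega>0.63$. Both contradict \eqref{eq-B}. In the third, $\E_6\nu\leq1/25$, so \eqref{eq-fisher} gives $56\leq48+378/47.84<56$.
\end{proof}

\subsection{Special values of $\lambda$}

It remains to treat $\lambda=0$, and $2\lambda=1$ with $c=0$. Since $p\geq29$, these cases force $q\geq28$ and $q\geq14$, respectively. We use this to estimate $G$ on vectors of a prescribed shape.

Let $j\geq1$ and $m=e-2j\geq2$. Let $\vec z$ have its first $j$ entries equal to $1$ and its other entries zero. Choose directions $\vec u_1,\dots,\vec u_m$ in turn. Each is chosen uniformly among the directions in the last $n-j$ coordinates, excluding the earlier ones and their negatives. Put
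\[
\vec x=2\vec z+\vec u_1+\dots+\vec u_m,\qquad \alpha=\frac{e}{M-2e+2}.
\]
Then $\vec x\in S_e$ has no outer entry, $\psi(\vec x)=\vec z$, and
\begin{equation}\label{eq-G}
G(\vec x)=\rho-j+(e+1)\ell(\vec x),\qquad \ell(\vec x)\geq0 .
\end{equation}

\begin{lem}\label{lem-random}
The first coordinate contains a direction marked at $\vec x$ with probability at most $3\alpha$. The same holds for the coordinate of $\vec u_1$. Moreover,
\begin{equation}\label{eq-EG}
\E\,G(\vec x)\leq M\sum_{k=1}^{e-2}\alpha^{\min(k,m)} .
\end{equation}
If $q\geq14$ and $4j\leq e+3$, then $\alpha<1/12$ and $\E\,G(\vec x)<3e/2$.
\end{lem}
\begin{proof}
There are at least $M-2e+2$ choices at each step. Let $1\leq k\leq m$, and fix $\vec u_1,\dots,\vec u_{m-k}$ and a direction $\vec u$. Suppose that $g_{\vec u}(\vec x)\geq k$. The corresponding codeword $\vec v$ is determined by $\vec y=2\vec z+\vec u_1+\dots+\vec u_{m-k}+(k+1)\vec u\in S_{e+1}$. The last $k$ directions then lie in $\supp(\vec v-\vec y)$, which has at most $e$ elements. So the conditional probability that $g_{\vec u}(\vec x)\geq k$ is at most $\alpha^k$. The first two claims follow with $k=1$, since a nonzero entry has at most three outward directions. Since $g_{\vec u}\leq t-1\leq e-2$, we also obtain \eqref{eq-EG}.

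Under the last assumptions, $\alpha<1/12$ and $e\leq2m+3$. If $m=2$, then $e\leq6$ and the sum in \eqref{eq-EG} is at most $\alpha+3\alpha^2$. If $m\geq3$, it is at most $\alpha/(1-\alpha)+(m+1)\alpha^m\leq\alpha+3\alpha^2$. Since $M\alpha\leq e(1+2\alpha)$, we get $\E\,G(\vec x)\leq35e/24$.
\end{proof}

\begin{prop}\label{prop-C}
We have $\lambda\neq0$.
\end{prop}
\begin{proof}
Suppose that $\lambda=0$. Then $M\geq28(e+1)$ and $\alpha<1/26$, and \eqref{eq-scalar} reads $\ell(\vec x)\vec x\equiv\vec z-\eta(\vec x)$. If $\ell(\vec x)=0$, then $\vec z-\eta(\vec x)$ has norm at most $\rho$, so it vanishes modulo $\pi$. In that case the first coordinate contains a marked direction.

First take $j=1$, so that $m=e-2$. By \eqref{eq-G} and Lemma~\ref{lem-random},
\[
\rho-1+(e+1)(1-3\alpha)\leq\E\,G(\vec x)\leq\frac{M\alpha}{1-\alpha}=e+\frac{e(3e-2)}{M-3e+2}.
\]
Hence $\rho\leq3e/25+3e/26<e/4$.

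Now take $j=\lfloor\rho/2\rfloor+1$. Then $m\geq2$ and $4j\leq e+3$. If $\ell(\vec x)=1$, then $\vec x-\vec z+\eta(\vec x)\equiv\vec0$, and this vector has norm at most $2e+1+\rho-2j\leq2e$. So it vanishes modulo $\pi$, and again the first coordinate contains a marked direction. Therefore, with probability at least $1-3\alpha$, we have $\ell(\vec x)\geq2$ and $G(\vec x)\geq2e+1$. This contradicts $\E\,G(\vec x)<3e/2$.
\end{proof}

\begin{prop}\label{prop-D}
If $c=0$, then $2\lambda\neq1$.
\end{prop}
\begin{proof}
Suppose that $2\lambda=1$, so that $q\geq14$. Assume first that $e\neq5$, and take $j=\lceil e/4\rceil$. Then $m\geq2$ and $4j\leq e+3$. If $\ell(\vec x)=0$, then doubling \eqref{eq-scalar} gives
\[
\vec u_1+\dots+\vec u_m+2\eta(\vec x)\equiv\vec0 .
\]
This vector has norm at most $3e-4j\leq2e$, so it vanishes modulo $\pi$. Hence the coordinate of $\vec u_1$ contains a marked direction. By \eqref{eq-G} and Lemma~\ref{lem-random},
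\[
\E\,G(\vec x)\geq e-j+\tfrac34(e+1)\geq\tfrac32e,
\]
a contradiction.

Let $e=5$, so that $M\geq84$. This time take $\vec x=2\vec u_1+2\vec u_2+\vec u_3$, where $\vec u_1,\vec u_2,\vec u_3$ are uniformly random directions in three different coordinates. Then $G(\vec x)=3+6\ell(\vec x)$ and $g_{\vec u}(\vec x)\leq3$. If $g_{\vec u}(\vec x)$ is at least $1$, $2$ or $3$, then the corresponding codeword is determined by
\[
2\vec u_1+2\vec u_2+2\vec u,\qquad 2\vec u_1+\vec u_3+3\vec u,\qquad\text{or}\qquad 2\vec u_1+4\vec u,
\]
respectively. The rest of the codeword has norm $5$. So it involves at most five directions, and at most two of them are repeated. Conditionally on the $\vec u_k$ displayed, the three events therefore have probabilities at most $5/(M-8)$, $2/(M-8)$ and $10/(M-8)^2$. It follows that $\E\,G(\vec x)\leq\frac{84}{76}\bigl(7+\frac{10}{76}\bigr)<8$.

If $\ell(\vec x)=0$, then $\vec u_3+2\eta(\vec x)$ vanishes modulo $\pi$, as before. Its entry in the coordinate of $\vec u_3$ has odd norm, so it is a nonzero multiple of $\pi$ and has norm at least $2t+1\geq7$. Thus $g_{\vec u}(\vec x)\geq2$ for one of the three outward directions in this coordinate. This has probability at most $6/76$. Hence $\E\,G(\vec x)\geq9-36/76>8$, a contradiction.
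\end{proof}

\section{Classification of Linear Perfect Codes}

We first collect the results of Sections~\ref{sec-small}--\ref{sec-large}. The following theorem does not depend on Theorems~\ref{thm-Tie} and~\ref{thm-CHL}.

\begin{thm}\label{thm-wrap}
Let $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2\geq13$ is prime. If $2e+1>a+b$, then there is no nonzero linear $e$-perfect code of any length over $\mathcal{G}_\pi$.
\end{thm}
\begin{proof}
For $t=2$ this is Theorem~\ref{thm-small}. For $t\geq3$, Proposition~\ref{prop-C} gives $\lambda\neq0$, and Proposition~\ref{prop-A} gives $c=0$. Propositions~\ref{prop-B} and~\ref{prop-D} then contradict each other.
\end{proof}

The perfect OMEC code of redundancy $r$ has a parity-check matrix whose columns represent the orbits of $H$ on $\mathcal{G}_\pi^r\setminus\{\vec0\}$. Two codes are \emph{Mannheim-equivalent} if one is obtained from the other by permuting the coordinates and multiplying them by elements of $H$.

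\begin{thm}\label{thm-main}
Let $\pi=a+bi$, where $0<a<b$ and $p=a^2+b^2$ is prime, and let $e\geq1$. A nonzero linear $[n,n-r]$ code over $\mathcal{G}_\pi$ is $e$-perfect in the Mannheim metric if and only if $e=1$, $n=(p^r-1)/4$, and the code is Mannheim-equivalent to the perfect OMEC code of redundancy $r$.
\end{thm}
\begin{proof}
Corollary~\ref{coro-known} and Theorem~\ref{thm-wrap} exclude $e\geq2$. A linear code is $1$-perfect exactly when the $4n$ multiples of its parity-check columns by elements of $H$ run once through the nonzero vectors of $\mathcal{G}_\pi^r$. This says that the columns represent the orbits of $H$. Any two choices of representatives give Mannheim-equivalent codes.
\end{proof}

\begin{coro}
Let $\pi$ be as in Theorem~\ref{thm-main}, and let $\C$ be a nonzero linear code of length $n$ over $\mathcal{G}_\pi$ with minimum Mannheim distance $d\geq5$. Then the sphere packing bound of~\cite{SWAK} is strict, that is, $|\C|\cdot V_{\lfloor(d-1)/2\rfloor}<p^n$.
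\end{coro}

\begin{rem}
For $n\geq2$ and $2\leq e\leq t$, the lifting in Corollary~\ref{coro-known}, combined with \cite[Theorem~1.1]{CHL2}, also excludes nonlinear perfect codes. Our proof for $e>t$ does not extend to nonlinear codes, because \eqref{eq-scalar} is obtained by adding codewords.
\end{rem}

\section{Conclusion}

For every prime $p\equiv1\pmod4$, we have determined the nonzero linear perfect codes of positive radius in the Mannheim metric. They are the perfect OMEC codes, up to equivalence. The new part is the range $2e+1>a+b$ with $p\geq13$, and the other cases rest on~\cite{CHL1,LZ,Tie}. Two problems are not addressed here. One is the existence of nonlinear perfect codes with $2e+1>a+b$. The other is the case of the primes $p\equiv3\pmod4$ with $2e+1>p$, where the Mannheim metric is a Lee metric over a small alphabet.

\begin{thebibliography}{00}

\bibitem{CHL1} B. Chen, J. Huang and G. Luo, The Golomb--Welch conjecture for lattice tilings, arXiv:2610.33983, 2026.

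\bibitem{CHL2} B. Chen, J. Huang and G. Luo, The Golomb--Welch conjecture for arbitrary centre sets, arXiv:2610.34291, 2026.

\bibitem{GW} S. W. Golomb and L. R. Welch, Perfect codes in the Lee metric and the packing of polyominoes, SIAM J. Appl. Math., 18(2):302--317, 1970.

\bibitem{GH} M. G\"uzeltepe and O. Heden, Perfect Mannheim, Lipschitz and Hurwitz weight codes, Math. Commun., 19:253--276, 2014.

\bibitem{HK} P. Horak and D. Kim, 50 years of the Golomb--Welch conjecture, IEEE Trans. Inf. Theory, 64(4):3048--3061, 2018.

\bibitem{Huber} K. Huber, Codes over Gaussian integers, IEEE Trans. Inf. Theory, 40(1):207--216, 1994.

\bibitem{LZ} K. H. Leung and Y. Zhou, No lattice tiling of $\mathbb{Z}^n$ by Lee sphere of radius 2, J. Combin. Theory Ser. A, 171:105157, 2020.

\bibitem{MBG} C. Mart\'inez, R. Beivide and E. Gabidulin, Perfect codes for metrics induced by circulant graphs, IEEE Trans. Inf. Theory, 53(9):3042--3052, 2007.

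\bibitem{SWAK} M. Shi, X. Wang, J. An and J.-L. Kim, New bounds for codes over Gaussian integers based on the Mannheim distance, arXiv:2603.25362, 2026.

\bibitem{SK} R. G. Stanton and J. G. Kalbfleisch, The $\lambda$-$\mu$ problem: $\lambda=1$ and $\mu=3$, Proc. Second Chapel Hill Conf. on Combinatorial Mathematics and its Applications, 451--462, 1970.

\bibitem{Tie} A. Tiet\"av\"ainen, On the nonexistence of perfect codes over finite fields, SIAM J. Appl. Math., 24(1):88--96, 1973.

\bibitem{ZZ} J. Zhang and Y. Zhou, On the existence of complete coverings of Lee spheres, arXiv:2610.34805, 2026.

\end{thebibliography}
\end{document}
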